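# Higher-Order Accuracy of Wild Bootstrap for Mean Response Inference in Functional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yeon, Dai and Nordman (2025) proved that the wild bootstrap (WB) is consistent for the mean response in heteroscedastic functional linear regression, without a rate. We expand the error of the studentized WB through terms of order $n^{-1}$. We use stronger moment conditions and a density condition on the regressor, but no eigengaps. The truncation level may be as large as $n^{1-\eta}$, and errors and multipliers may be lattice valued. With suitable truncations and standard error, multipliers with unit third moment estimate the conditional law of the statistic at the exact rate $n^{-1}$, and symmetrized intervals have coverage error $O(n^{-1})$. When the principal component scores are independent up to a common scale, Rademacher multipliers give coverage error $o(n^{-1})$, even for skewed errors. Except at one nominal level, no other multipliers do. Section 1 states the results, and Section 2 proves them.

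*Key words and phrases:* coverage error, Cramér's condition, Edgeworth expansion, functional principal components analysis, heteroscedasticity, Rademacher multipliers

## 1 Preliminaries

Sections 1.1–1.3 set out the statistics, notation and assumptions. The results are stated in Section 1.4, compared with earlier work in Section 1.5, and specialized to polynomial decay rates in Section 1.6.

### 1.1 Wild bootstrap statistics

Let $\{(X_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$, where $X$ lies in a separable Hilbert space and
$$Y=\mu(X)+\varepsilon,\qquad \mu(x)=\alpha+\langle\beta,x\rangle,\qquad \mathsf E[\varepsilon|X]=0 .$$
The target is $\mu(X_0)$ for an independent copy $X_0$ of $X$. Let $(\gamma_j,\phi_j)$ and $(\hat\gamma_j,\hat\phi_j)$ be the ordered eigenpairs of the covariance operator $\Gamma$ and of $\hat\Gamma\equiv n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$. Put $\hat\Pi_m\equiv\sum_{j\le m}\hat\phi_j^{\otimes 2}$ and $\hat\Gamma_m^{-1}\equiv\sum_{j\le m}\hat\gamma_j^{-1}\hat\phi_j^{\otimes2}$. The principal component estimator is
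$$\hat\mu_m(x)\equiv\bar Y+n^{-1}\sum_i\langle\hat\Gamma_m^{-1}(X_i-\bar X),x-\bar X\rangle Y_i .$$

The WB uses three truncation levels $h,k,g$, which depend on $n$. The estimator is $\hat\mu_h(X_0)=\sum_iw_iY_i$, where
$$w_i\equiv n^{-1}+v_i,\qquad v_i\equiv n^{-1}\langle\hat\Gamma_h^{-1}(X_i-\bar X),X_0-\bar X\rangle .$$
The residuals are $\hat\varepsilon_i\equiv Y_i-\hat\mu_k(X_i)$. The bootstrap responses are $Y_i^*\equiv\hat\mu_g(X_i)+\varepsilon_i^*$, where $\varepsilon_i^*\equiv\hat\varepsilon_iW_i$ and the multipliers $W_i$ are copies of a variable $W$, independent of each other and of everything else.

We treat two standard errors, $\hat S^2\equiv\hat\varepsilon^\top D_\chi\hat\varepsilon$ for $\chi\in\{0,1\}$, with
$$D_0\equiv\operatorname{diag}(w_i^2),\qquad D_1\equiv\operatorname{diag}(v_i^2)-n^{-1}vv^\top .$$
For $\chi=1$, $n\hat S^2$ is the scaling $\hat s_h(X_0)$ of Yeon et al. (2025), computed from centered regressors. The choice $\chi=0$ is the Eicker–White form, which also accounts for the intercept. With stars marking recomputation from $\{(X_i,Y_i^*)\}$, the statistics are
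$$T\equiv\frac{\hat\mu_h(X_0)-\mu(X_0)}{\hat S},\qquad T^*\equiv\frac{\hat\mu_h^*(X_0)-\hat\mu_g(X_0)}{\hat S^*}.$$
A ratio with zero denominator is set to zero. Let $\mathcal X\equiv(X_0,\dots,X_n)$, and let $\mathsf P^*$ be probability given the data and $X_0$. Put
$$F(y)\equiv\mathsf P(T\le y|\mathcal X),\qquad F^*(y)\equiv\mathsf P^*(T^*\le y).$$
The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 1.2 Orders in probability

We write $\|\cdot\|_q$ for the $L^q$ norm. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(n^{-D})$ for every $D$. By Markov's inequality, the conditional probabilities of those complements are then also $O(n^{-D})$ w.o.p.

**Definition 1.** Let $x_n>0$ be non-random.

(a) $Z_n\prec x_n$, or $Z_n=O_\prec(x_n)$, means that $|Z_n|\le n^\delta x_n$ w.o.p. for every $\delta>0$. Likewise, $Z_n\succ x_n$ means that $Z_n\ge n^{-\delta}x_n$ w.o.p. for every $\delta>0$.

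(b) $Z_n=O_L(x_n)$ means that, for every $q$, $\|Z_n\mathbb I_{\Omega_n}\|_q=O(x_n)$ for some events $\Omega_n$ that hold w.o.p.

Part (a) is the notation of Erdős et al. (2013), and we also use it for non-random $Z_n$. Bounds on indexed families are uniform in the index. Both orders are preserved by products and averages, and $O_L$ implies $O_\prec$.

### 1.3 Technical assumptions

Write $\sigma^2(X)\equiv\mathsf E[\varepsilon^2|X]$ and $\omega_j\equiv\mathsf E[W^j]$. The following conditions are assumed throughout.

**(M1)** For each $q$, $\|\langle X-\mathsf EX,u\rangle\|_q\le C_q\|\Gamma^{1/2}u\|$ for all $u$.

**(M2)** For each $p$, the vector $(\langle X,u_j\rangle)_{j\le p}$ has a density bounded by $C_p$ whenever its covariance matrix is the identity.

**(M3)** $\gamma_j>0$ and $\sum_{l>j}\gamma_l\le Cj\gamma_j$ for all $j$.

**(M4)** $\varepsilon$ and $1/\sigma(X)$ have moments of all orders.

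**(W)** $\omega_1=0$, $\omega_2=1$, and $W$ has moments of all orders.

**(T)** $g\le h$, and $k,h\in[n^\eta,n^{1-\eta}]$ for some $\eta\in(0,1/2]$.

Some statements also use the following condition.

**(I)** $X-\mathsf EX=\zeta\sum_j\gamma_j^{1/2}Z_j\phi_j$, where $\zeta,Z_1,Z_2,\dots$ are independent, $\mathsf EZ_j=0$, $\mathsf EZ_j^2=\mathsf E\zeta^2=1$, and $\|\zeta\|_q+\sup_j\|Z_j\|_q<\infty$ for all $q$.

Gaussian regressors satisfy (M1), (M2) and (I). More generally, (I) implies (M1). It also implies (M2) if the $Z_j$ have uniformly bounded densities and $1/\zeta$ has all moments (Rudelson and Vershynin, 2015). Condition (M3) allows polynomial and exponential decay, as well as repeated eigenvalues. Condition (M4) allows unbounded heteroscedasticity such as $\sigma(X)=\|X\|$.

With $\beta_j\equiv\langle\beta,\phi_j\rangle$, truncation bias is measured by
$$B_m^2\equiv\gamma_m\sum_{j:\gamma_j<3\gamma_m}\beta_j^2+\frac{m\gamma_m^2}{n}\sum_{j:\gamma_j\ge3\gamma_m}\frac{\beta_j^2}{\gamma_j},\qquad b_n\equiv(n/h)^{1/2}B_h .$$
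Our remainder is
$$R_n\equiv n^{-1-\eta/40}+(n^{-1/2}+d_n)(d_n+\chi h^{-1/2}),\qquad d_n\equiv\frac kn+B_k+\Big\{\frac{(g-k)_+}n\Big\}^{1/2}+b_n .$$
The best rates hold under an undersmoothing condition.

**(U)** $d_n=O(n^{-1/2-\delta})$ for some $\delta>0$.

Under (U), $R_n=O(n^{-1-c})$ for some $c>0$ if $\chi=0$, and $R_n=O((nh)^{-1/2})$ if $\chi=1$.

### 1.4 Main results

Put $\sigma_i\equiv\sigma(X_i)$, $s_n^2\equiv\sum_iw_i^2\sigma_i^2$ and $s_*^2\equiv\sum_iw_i^2\hat\varepsilon_i^2$. Define
$$\kappa\equiv s_n^{-3}\sum_iw_i^3\mathsf E[\varepsilon_i^3|X_i],\qquad\hat\kappa\equiv s_*^{-3}\sum_iw_i^3\hat\varepsilon_i^3,\qquad\lambda\equiv s_n^{-4}\sum_iw_i^4\mathsf E[\varepsilon_i^4|X_i],$$
$$\mathfrak b\equiv-s_n^{-1}\langle(I-\hat\Pi_h)\beta,X_0-\bar X\rangle,$$
$$\Psi(y)\equiv\Big\{\frac{(\omega_4-1)\lambda}{12}(y^3-3y)+\frac{(1-\omega_3^2)\kappa^2}{18}(y^5+2y^3-3y)\Big\}\varphi(y).$$
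The Cauchy–Schwarz inequality gives $\lambda\ge1/n$. We shall see that $\lambda$ and $\kappa^2$ are $O_L(n^{-1})$ and that $\mathfrak b=O_L(b_n)$.

**Theorem 1** (Accuracy of the WB distribution)**.** *Uniformly in $y\in\mathbb R$,*
$$F^*(y)-F(y)=\Big\{\mathfrak b+\frac{\omega_3\hat\kappa-\kappa}{6}(2y^2+1)\Big\}\varphi(y)+\Psi(y)+O_\prec(R_n).\tag{1.1}$$
*The distance $\Delta_n\equiv\sup_y|F^*(y)-F(y)|$ satisfies the following.*

*(a) If $\omega_3=1$, then $\mathsf E\Delta_n=O(n^{-1}+b_n+n^\delta R_n)$ for every $\delta>0$. Under (U), this is $o(n^{-1/2})$ for both standard errors.*

*(b) If (U) holds and $\chi=0$, then $n\Delta_n\ge(\omega_4-1)\varphi(1)/6-o(1)$ w.o.p.*

*In particular, $\mathsf E\Delta_n\asymp n^{-1}$ if $\omega_3=1$, $\chi=0$, $b_n=O(n^{-1})$ and (U) holds.*

Next, fix a nominal coverage $\pi\in(0,1)$ and put $z\equiv\Phi^{-1}((1+\pi)/2)$. The symmetrized WB interval is $CI\equiv[\hat\mu_h(X_0)\pm\hat c\hat S]$, where $\hat c\equiv\inf\{c:\mathsf P^*(|T^*|\le c)\ge\pi\}$.

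**Theorem 2** (Coverage and choice of multipliers)**.** *We have*
$$\mathsf P(\mu(X_0)\in CI\,|\,\mathcal X)=\pi-2\Psi(z)+O_\prec(R_n).\tag{1.2}$$
*Suppose that (U) holds and $\chi=0$. Then $E_n\equiv\mathsf P(\mu(X_0)\in CI)-\pi$ is $O(n^{-1})$. If (I) also holds, then:*

*(a) for Rademacher multipliers, $\mathsf P(W=\pm1)=1/2$, we have $E_n=O(n^{-1-c})$ for some $c>0$;*

*(b) for all other multipliers and $z\ne\sqrt3$, we have $|E_n|\asymp n^{-1}$, and $E_n$ eventually has the sign of $\sqrt3-z$.*

In the setting of (b), normal and Mammen multipliers therefore undercover at the 95% level, at order $n^{-1}$.

Yeon et al. (2025) compare $F^*$ with the law of $T$ given only $X_0$. For that comparison we obtain the following rates.

**Corollary 1.** *For all multipliers and both standard errors,*
$$\sup_y|F^*(y)-\mathsf P(T\le y|X_0)|\prec n^{-1/2}+d_n+\chi/h .$$
*Under (I), the term $n^{-1/2}$ can be replaced by $n^{-1/2-\eta/4}$.*

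### 1.5 Differences from earlier bootstrap results

Theorem 1 of Yeon et al. (2025) gives an $o_{\mathsf P}(1)$ error, under eigengap conditions and with $h=o(n^{1/7})$. The results of González-Manteiga and Martínez-Calvo (2011) and Yeon et al. (2023, 2024) also concern consistency. Khademnoe and Hosseini-Nasab (2016) use Edgeworth expansions for a different procedure, the percentile paired bootstrap. We know of no earlier higher-order result for the WB in this model.

The gain has a cost. Conditions (M1), (M2), (M4) and (W) ask for more than the distributional conditions of Yeon et al. (2025), so our results do not contain theirs. The rate $n^{-1}$ in Theorem 1 refers to the law given all regressors, and Corollary 1 is weaker. Finally, (U) requires undersmoothing, which lengthens the interval.

In finite dimensions, the role of $\omega_3=1$ goes back to Liu (1988) and Mammen (1993), the latter of whom discusses rates in growing dimension through formal expansions. See also Kline and Santos (2012). The trade-off between $\omega_3$ and $\omega_4$ is studied by Davidson and Flachaire (2008) and Djogbenou et al. (2019), and the polynomials in (1.1) are those of Student's statistic (Hall, 1992). Hall (1989) showed that a symmetric design can remove the effect of error skewness, and Koike (2024) found a related benefit of high dimension for maxima.

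Two features are specific to the present problem. The randomness of $X_0$ takes the place of Cramér's condition, simultaneously for the data and for the bootstrap. Under (I), it also makes $\kappa^2$ negligible against $\lambda$, which removes the trade-off between $\omega_3$ and $\omega_4$ for symmetrized intervals.

The idea that generic weights smooth a lattice sum appears in Klartag and Sodin (2012), and our Condition (E3) below is a weak Cramér condition in the spirit of Angst and Poly (2017). Conditioning on all but a block of variables follows Callaert et al. (1980) and Bickel et al. (1986). Relative covariance bounds like Lemma 1 are standard in principal component regression (cf. Hucker and Wahl, 2023).

### 1.6 Truncation interpretation

Suppose that $\gamma_j\asymp j^{1-a}$ and $|\beta_j|\le Cj^{-b}$, with $2b>a>2$. Put $c\equiv a+2b-1>3$. Then $\sum_j\beta_j^2/\gamma_j<\infty$, so
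$$B_m^2=O(m^{1-c}+m^{3-2a}/n),\qquad b_n^2=O(nh^{-c}+h^{2-2a}).$$
Take $k\asymp n^x$, $h\asymp n^y$ and $g\le\min(k,h)$. Conditions (T) and (U) hold if
$$\frac1{c-1}<x<\frac12,\qquad\max\Big\{\frac2c,\frac1{2a-2}\Big\}<y<1 .$$
Moreover, $b_n=O(n^{-1})$ if $y\ge\max\{3/c,1/(a-1)\}$. These ranges are never empty, so all the rates above are attainable whenever $2b>a>2$. The consistency result of Yeon et al. (2025) requires $2b>a+2$ and $c>7$.

In their example $a=2.5$, $b=3$, the choice $k=g=h\asymp n^{2/5}$ suffices for Theorem 2. Raising $h$ to $n^{2/3}$ gives the rate $n^{-1}$ in Theorem 1.

## 2 Technical details for multiplier wild bootstrap

By translation invariance we take $\mathsf EX=0$, and we put $\nu\equiv\eta/2\le1/4$. The matrix $H_m$ with entries $n^{-1}\langle\hat\Gamma_m^{-1}(X_i-\bar X),X_j-\bar X\rangle$ is an orthogonal projection of rank $m$ when $\hat\gamma_m>0$. Set $P_m\equiv n^{-1}\mathbf 1\mathbf 1^\top+H_m$, $P\equiv P_k$ and $M\equiv I-P$. Since $g\le h$, we have the exact decompositions
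$$\hat\mu_h(X_0)-\mu(X_0)=w^\top\varepsilon+s_n\mathfrak b,\qquad\hat\varepsilon=M\varepsilon+r,\tag{2.1}$$
$$\hat\mu^*_h(X_0)-\hat\mu_g(X_0)=w^\top\varepsilon^*,\qquad\hat\varepsilon^*=M\varepsilon^*+r^*.\tag{2.2}$$
Here $r_i\equiv\langle(I-\hat\Pi_k)\beta,X_i-\bar X\rangle$. Also, $r^*=0$ if $g\le k$, and $r^*=(P_g-P_k)(r+\varepsilon)$ otherwise.

Sections 2.1 and 2.2 bound the weights and the bias terms. Section 2.3 proves an Edgeworth expansion, whose hypotheses are verified in Sections 2.4 and 2.5. Section 2.6 combines these results.

We repeatedly use one moment inequality, often conditionally. For nonempty sets $S$ of at most three indices, let $F_S$ be a Hilbert-valued function of the members of an independent sequence indexed by $S$, with mean zero in each argument. Then
$$\Big\|\sum_SF_S\Big\|_q^2\le C_q\sum_S\|F_S\|_q^2,\qquad q\ge2.\tag{2.3}$$
This follows by applying the martingale inequality $\|\sum_j\mathsf d_j\|_q^2\le C_q\sum_j\|\mathsf d_j\|_q^2$ (Burkholder, 1988) to the largest index in $S$ and iterating.

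### 2.1 Covariance comparison

For $m\in\{k,h\}$, put $\Gamma_{(m)}\equiv\Gamma+\gamma_mI$ and $\xi_i\equiv\Gamma_{(m)}^{-1/2}X_i$. For $c\in\mathbb R^n$, put $u_c\equiv n^{-1}\sum_ic_i\hat\Gamma_m^{-1}(X_i-\bar X)$. Then $u_c$ lies in the range of $\hat\Pi_m$, and
$$\langle\hat\Gamma u_c,u_c\rangle=n^{-1}c^\top H_mc .\tag{2.4}$$

**Lemma 1.** *We have $\|\xi_i\|=O_L(m^{1/2})$ and $\|\bar\xi\|=O_L((m/n)^{1/2})$. The following hold w.o.p.*

*(a) $\gamma_m/2\le\hat\gamma_m\le3\gamma_m/2$, $\ \hat\Gamma_m^{-1}\preceq4\Gamma_{(m)}^{-1}$, and $\|\Gamma_{(m)}^{1/2}(I-\hat\Pi_m)\|\le2\gamma_m^{1/2}$.*

*(b) For all $u$ in the range of $\hat\Pi_m$,*
$$\tfrac25\langle\hat\Gamma u,u\rangle\le\langle\Gamma u,u\rangle\le\langle\Gamma_{(m)}u,u\rangle\le4\langle\hat\Gamma u,u\rangle .$$

*(c) If $f(X)$ has all moments, then $\sum_if(X_i)^2(P_mc)_i^2\le C_f\|c\|^2$ for all $c\in\mathbb R^n$.*

*Proof.* By (M3), $\operatorname{tr}(\Gamma\Gamma_{(m)}^{-1})\le Cm$. The first two bounds then follow from (M1), Minkowski's inequality and (2.3).

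We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $A_i$ be independent centered symmetric matrices with $\|A_i\|\le\ell$ and $\sum_i\mathsf EA_i^2\preceq V$. For $x\ge\|V\|^{1/2}+\ell/3$,
$$\mathsf P\Big(\Big\|\sum_iA_i\Big\|>x\Big)\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+\ell x/3}\Big).$$
It extends to our operators by finite-dimensional approximation.

Take $\ell=n^{-\eta/2}$, and replace $f(X_i)\xi_i$ by zero when its squared norm exceeds $n\ell$. W.o.p. no term is affected, and the second moment operator changes by $o(1)$. The centered tensor squares, divided by $n$, satisfy the hypotheses with $V=C\ell\,\Gamma\Gamma_{(m)}^{-1}$, by (M1). Hence, for every fixed $x>0$, w.o.p.
$$\Big\|n^{-1}\sum_i\{f(X_i)\xi_i\}^{\otimes2}-\mathsf E\{f(X_1)\xi_1\}^{\otimes2}\Big\|\le x.\tag{2.5}$$

Taking $f=1$ and using the bound on $\bar\xi$, we obtain
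$$\tfrac34\Gamma_{(m)}\preceq\hat\Gamma+\gamma_mI\preceq\tfrac54\Gamma_{(m)}.$$
The min–max principle gives the bounds on $\hat\gamma_m$. Thus $\gamma_mI\preceq2\hat\Gamma$ on the range of $\hat\Pi_m$, and $\hat\Gamma\preceq\frac32\gamma_mI$ on its orthogonal complement. These three relations yield (a) and (b).

For (c), write $(P_mc)_i=\bar c+\langle\Gamma_{(m)}^{1/2}u_c,\xi_i-\bar\xi\rangle$. By (b) and (2.4), $\|\Gamma_{(m)}^{1/2}u_c\|^2\le4\|c\|^2/n$. The claim follows from (2.5), since $\|\bar\xi\|\le 1$ and $\sum_if(X_i)^2\le Cn$ w.o.p. □

**Lemma 2.** *We have $(P_m)_{ii}=O_L(m/n)$ for $m\in\{k,h\}$, and*
$$|v_i|+|w_i|=O_L(h^{1/2}/n),\qquad s_n^2=O_L(h/n),\qquad s_n^{-2}=O_L(n/h).$$
*If $c\in\mathbb R^n$ is a function of $X_1,\dots,X_n$ with $c_i\prec1$, then $c^\top v\prec1$.*

*Proof.* Lemma 1(a) gives $(H_m)_{ii}\le4\|\xi_i-\bar\xi\|^2/n$.

Now take $m=h$, so that $c^\top v=\langle u_c,X_0-\bar X\rangle$. Given $X_1,\dots,X_n$, its $L^q$ norm is at most $2(C_q+\|\bar\xi\|)(c^\top H_hc/n)^{1/2}$, by (M1), Lemma 1(b) and (2.4). This proves the claims on $c^\top v$, $v_i$, $w_i$ and $s_n^2$.

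Finally,
$$\|w\|^2\ge\|v\|^2=n^{-1}\sum_{j\le h}\hat\gamma_j^{-1}\langle X_0-\bar X,\hat\phi_j\rangle^2 .$$
Given $X_1,\dots,X_n$, any $p$ of the variables $\hat\gamma_j^{-1/2}\langle X_0-\bar X,\hat\phi_j\rangle$ have covariance at least $\frac25I$. By (M2) they have a bounded density, so their sum of squares has a bounded moment of order $-q$ when $p>2q$. Jensen's inequality over $\lfloor h/p\rfloor$ disjoint groups gives $\|w\|^{-2}=O_L(n/h)$. It remains to use $s_n^{-2}\le\|w\|^{-4}\sum_iw_i^2\sigma_i^{-2}$ and (M4). □

In particular, $w_i/s_n=O_L(n^{-1/2})$, $\kappa=O_L(n^{-1/2})$ and $\lambda=O_L(n^{-1})$.

### 2.2 Bias terms

**Lemma 3.** *We have $\mathfrak b=O_L(b_n)$, $\ n^{-1}\|r\|^2\prec B_k^2$, and $n^{-1}\|r^*\|^2\prec d_n^2$. Also, $B_k=O(n^{-\nu})$.*

*Proof.* Let $m\in\{k,h\}$, $\Pi\equiv I-\hat\Pi_m$ and $\beta'\equiv\sum_{\gamma_j\ge3\gamma_m}\beta_j\phi_j$. Iterating the identity $\Pi u=\hat\Gamma\Pi\Gamma^{-1}u-\Pi(\hat\Gamma-\Gamma)\Gamma^{-1}u$ gives
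$$\Pi\beta'=-\sum_{l\ge0}\hat\Gamma^l\Pi(\hat\Gamma-\Gamma)\Gamma^{-l-1}\beta'$$
on the event of Lemma 1(a), where the remainder after $l$ steps is at most $2^{-l}\|\beta\|$. On that event, the $l$-th term has norm at most
$$2\gamma_m^{1/2}(3\gamma_m/2)^l\,\|\Gamma_{(m)}^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-l-1}\beta'\| .$$
For non-random $u$, (M1) and (2.3) bound the $L^q$ norm of $\Gamma_{(m)}^{-1/2}(\hat\Gamma-\Gamma)u$ by $C_q(m/n)^{1/2}\|\Gamma^{1/2}u\|$. Also, $\|\Gamma^{-l-1/2}\beta'\|\le(3\gamma_m)^{-l}\|\Gamma^{-1/2}\beta'\|$. Summing the geometric series and adding $\|\beta-\beta'\|$, we get
$$\gamma_m^{1/2}\|\Pi\beta\|=O_L(B_m).$$

For $m=h$, (M1) and Lemma 1(a) now give $\langle\Pi\beta,X_0-\bar X\rangle=O_L(B_h)$, and Lemma 2 gives the bound on $\mathfrak b$. For $m=k$, we have $n^{-1}\|r\|^2=\langle\hat\Gamma\Pi\beta,\Pi\beta\rangle\le\frac32\gamma_k\|\Pi\beta\|^2$. If $g>k$, then (2.3) gives $\|(P_g-P_k)\varepsilon\|^2\prec g-k$, which bounds $r^*$. Lastly, $B_k^2\le\gamma_k\|\beta\|^2=O(1/k)$. □

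### 2.3 Edgeworth expansion of the variance term

This subsection concerns a general triangular array. Let $e_1,\dots,e_n$ be independent and centered, and let $a\in\mathbb R^n$ and $A\succeq0$ be non-random. Put $x_i\equiv a_ie_i$, $L\equiv\sum_ix_i$ and $Q\equiv e^\top Ae$. We assume the following.

**(E1)** $\mathsf EL^2=\mathsf EQ=1$, $a_i\prec n^{-1/2}$, and $\|e_i\|_q\prec1$ for every $q$.

**(E2)** $\|A\|\prec n^{-1}$, and the rows of $N\equiv A-\operatorname{diag}(a_i^2)$ have Euclidean norm $\prec n^{-1-\nu}$.

**(E3)** For large $n$, there is a set $J$ with $|J|\le n^{\nu/2}$ such that, whenever $1\le|t|\le n^2$ and $|u|\le n^{1/4}$,
$$\sum_{i\in J}\big\{1-|\mathsf Ee^{\mathrm it(x_i+ux_i^2)}|^2\big\}\ge n^{\nu/4}\min(1,t^2/n).$$

Define
$$\kappa\equiv\sum_i\mathsf Ex_i^3,\quad\lambda\equiv\sum_i\mathsf Ex_i^4,\quad\tau\equiv\sum_iA_{ii}a_i\mathsf Ee_i^3,\quad\theta\equiv\sum_{i\ne j}A_{ij}a_ia_j\mathsf Ee_i^2\,\mathsf Ee_j^2,$$
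$$G(y)\equiv\Phi(y)+\varphi(y)\Big\{\frac\kappa6(1-y^2)+\frac\tau2y^2+\frac\lambda{12}(y^3-3y)+\frac\theta2(y^3-y)-\frac{\kappa^2}{18}(y^5+2y^3-3y)\Big\}.$$
Note that $\kappa,\tau\prec n^{-1/2}$, that $\lambda,\theta\prec n^{-1}$, and that $\tau-\kappa\prec n^{-1/2-\nu}$.

**Lemma 4.** *Assume (E1), and fix $\delta>0$. Let $\mathsf R$ be a real polynomial in $e$ of degree at most five, with coefficients $O(n^C)$ and $\|\mathsf R\|_q\prec n^{-\delta}$ for all $q$. Let $J\subset\{1,\dots,n\}$, and write $\mathsf E_J$ for expectation given $(e_i)_{i\notin J}$. Suppose that, given those variables, $\Theta$ is a constant plus $\sum_{i\in J}\Theta_i(e_i)$, and that*
$$\sum_{i\in J}\big(1-|\mathsf E_Je^{\mathrm i\Theta_i}|^2\big)\ge n^\delta\quad\text{w.o.p.}$$
*Then $\mathsf Ee^{\mathrm i(\Theta+\mathsf R)}=O(n^{-D})$ for every $D$.*

*Proof.* Replace $e^{\mathrm i\mathsf R}$ by its Taylor polynomial of degree $q-1$. The error is at most $\mathsf E|\mathsf R|^q\prec n^{-q\delta}$. What remains is a combination of polynomially many monomials $\mathsf m$, with polynomially bounded coefficients, each involving at most $5q$ variables.

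By independence and $x\le e^{-(1-x^2)/2}$, on the stated event
$$|\mathsf E_J[\mathsf me^{\mathrm i\Theta}]|\le\mathsf E_J|\mathsf m|\,e^{-(n^\delta-5q)/2}.$$
The complement of that event is negligible by the Cauchy–Schwarz inequality. Since $q$ is arbitrary, the lemma follows. □

**Proposition 1.** *Under (E1)–(E3), $\ \sup_y|\mathsf P(L/\sqrt Q\le y)-G(y)|=O(n^{-1-\nu/20})$.*

*Proof.* Put $\delta\equiv\nu/20$, $U\equiv Q-1$, $V_i\equiv x_i^2-\mathsf Ex_i^2$ and $V\equiv\sum_iV_i$. By (2.3),
$$\|L\|_q\prec1,\qquad\|U\|_q\prec n^{-1/2},\qquad\|U-V\|_q\prec n^{-1/2-\nu}.$$
Let $\mathsf p(x)\equiv1-x/2+3x^2/8$ and $\tilde T\equiv L\mathsf p(U)$. Then $L/\sqrt Q-\tilde T\prec n^{-3/2}$. As $G'$ is bounded, it suffices to treat $\tilde T$.

Let $\hat G$ be the Fourier–Stieltjes transform of $G$. By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the distance to be bounded is at most
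$$C\int_{|t|\le n^{1+\delta}}\frac{|\mathsf Ee^{\mathrm it\tilde T}-\hat G(t)|}{|t|}\,dt+Cn^{-1-\delta}.$$
The range $|t|\le n^{-2}$ contributes $O(n^{-2})$, and $\hat G$ is negligible for $|t|\ge n^\delta$. Three ranges remain, and the estimates below are uniform in each.

*Step 1: $|t|\le n^\delta$.* Write $s=\mathrm it$ and
$$f_0\equiv\mathsf Ee^{sL},\qquad f_1\equiv\mathsf E[Ue^{sL}],\qquad f_2\equiv\mathsf E[V^2e^{sL}].$$
We expand $e^{s(\tilde T-L)}$ to second order and use $\|U^2-V^2\|_q\prec n^{-1-\nu}$. With primes denoting derivatives in $s$, this gives
$$\mathsf Ee^{s\tilde T}=f_0-\frac s2f_1'+\frac{3s}8f_2'+\frac{s^2}8f_2''+O_\prec(n^{3\delta-1-\nu}).\tag{2.6}$$

In this range $|\mathsf Ee^{sx_i}|\ge1/2$, so $\mathsf E_s[\,\cdot\,]\equiv\mathsf E[\,\cdot\,e^{sL}]/f_0$ is well defined and factorizes over $i$. For a function $\psi$ of one $e_i$, the $j$-th derivative of $\mathsf E_s\psi$ is $\prec n^{-j/2}\|\psi\|_2$. The fifth derivative of $\log\mathsf Ee^{sx_i}$ is $\prec n^{-5/2}$.

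Let $\mathcal O$ denote any function that, with its first two derivatives, is $\prec(1+|t|)^Cn^{-1-\nu}$. Put $\lambda_0\equiv\sum_i(\mathsf Ex_i^2)^2$ and $\lambda_1\equiv\lambda-\lambda_0$. Taylor's theorem gives
$$\log f_0=\frac{s^2}2+\frac{\kappa s^3}6+\frac{(\lambda-3\lambda_0)s^4}{24}+\mathcal O,$$
$$\mathsf E_sU=\sum_iA_{ii}\mathsf E_s[e_i^2-\mathsf Ee_i^2]+\sum_{i\ne j}A_{ij}\mathsf E_se_i\,\mathsf E_se_j=\tau s+\Big(\frac{\lambda_1}2+\theta\Big)s^2+\mathcal O,$$
$$\mathsf E_sV^2=\sum_i\{\mathsf E_sV_i^2-(\mathsf E_sV_i)^2\}+\Big(\sum_i\mathsf E_sV_i\Big)^2=\lambda_1+\kappa^2s^2+\mathcal O.$$
In the second line, the diagonal sum uses $A_{ii}-a_i^2\prec n^{-1-\nu}$. The off-diagonal sum uses the operator norm bound in (E2), together with the fact that the vector $(\mathsf E_se_i-sa_i\mathsf Ee_i^2)_i$ and its first two derivatives have norm $\prec(1+|t|)^2n^{-1/2}$. Consequently,
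$$f_0=e^{s^2/2}\Big\{1+\frac{\kappa s^3}6+\frac{(\lambda-3\lambda_0)s^4}{24}+\frac{\kappa^2s^6}{72}+\mathcal O\Big\},$$
$$f_1=e^{s^2/2}\Big\{\tau s+\Big(\frac{\lambda_1}2+\theta\Big)s^2+\frac{\kappa^2s^4}6+\mathcal O\Big\},\qquad f_2=e^{s^2/2}\{\lambda_1+\kappa^2s^2+\mathcal O\}.$$

Substitute these into (2.6). The terms in $\lambda_0$ cancel, and up to $O_\prec(n^{3\delta-1-\nu})$ we obtain
$$e^{s^2/2}\Big\{1+\frac\kappa6s^3-\frac\tau2(s+s^3)-\frac\lambda{12}s^4-\theta\Big(s^2+\frac{s^4}2\Big)+\kappa^2\Big(s^2+\frac{2s^4}3+\frac{s^6}{18}\Big)\Big\}.$$
This equals $\hat G(t)$, because $s^je^{s^2/2}$ is the transform of $-\mathrm{He}_{j-1}\varphi$, where $\mathrm{He}_j$ are the Hermite polynomials. This range therefore contributes $o(n^{-1-\delta})$.

*Step 2: $n^\delta\le|t|\le n^{1/2-\delta}$.* The inequality $1-\cos x\ge x^2/2-|x|^3/6$ gives
$$\sum_i(1-|\mathsf Ee^{\mathrm itx_i}|^2)\ge t^2-C|t|^3\sum_i\mathsf E|x_i|^3\ge t^2/2 .$$
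Apply Lemma 4 with $J=\{1,\dots,n\}$, $\Theta=tL$ and $\mathsf R=t(\tilde T-L)$. It shows that $\mathsf Ee^{\mathrm it\tilde T}=O(n^{-D})$ for all $D$.

*Step 3: $n^{1/2-\delta}\le|t|\le n^{1+\delta}$.* Take $J$ from (E3). Write $L=L_0+L_J$ and $U=U_0+V_J+N_J$. Here $L_0$ and $U_0$ collect the terms with no index in $J$, $V_J\equiv\sum_{i\in J}V_i$, and $N_J$ is the centered part of $e^\top Ne$ with at least one index in $J$. By (2.3), the $L^q$ norms of $L_J$, $V_J$ and $N_J$ are $\prec|J|^{1/2}$ times $n^{-1/2}$, $n^{-1}$ and $n^{-1-\nu}$, respectively.

Now $t\tilde T=\Theta+\mathsf R$, where
$$\Theta\equiv t\{L_0\mathsf p(U_0)+\mathsf p(U_0)L_J+L_0\mathsf p'(U_0)V_J\},$$
$$\mathsf R\equiv t\big[L_0\mathsf p'(U_0)N_J+\tfrac38L_0(V_J+N_J)^2+L_J\{\mathsf p(U)-\mathsf p(U_0)\}\big].$$
We have
$$\|\mathsf R\|_q\prec n^{1+\delta}\big(|J|^{1/2}n^{-1-\nu}+|J|n^{-3/2}\big)=O(n^{-\delta}).$$
W.o.p., $|U_0|\le1/10$ and $|L_0|\le n^{1/5}$. On this event, (E3) applies with $t\mathsf p(U_0)$ in place of $t$ and with $u=L_0\mathsf p'(U_0)/\mathsf p(U_0)$. It gives the lower bound $n^{\nu/4-2\delta}/4\ge n^\delta$. By Lemma 4, $\mathsf Ee^{\mathrm it\tilde T}=O(n^{-D})$ for all $D$ in this range as well. □

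### 2.4 WB scaling term

**Lemma 5.** *We have $\hat\varepsilon_i\prec1$ and $n^{-1}\|\hat\varepsilon-\varepsilon\|^2\prec k/n+B_k^2$. If $c_i=O_L(n^{-1})$ are functions of $\mathcal X$, then for $j=2,3,4$,*
$$\sum_ic_i\{\hat\varepsilon_i^j-\mathsf E[\varepsilon_i^j|X_i]\}=O_L(n^{-1/2})+O_\prec(k/n+B_k).$$
*If only $c_i\prec n^{-1}$, the same holds with $O_\prec$ in place of $O_L$.*

*Proof.* We have $\hat\varepsilon-\varepsilon=r-P\varepsilon$ and $|r_i|\le\|\beta\|\|X_i-\bar X\|$. By (2.3), $(P\varepsilon)_i\prec1$ and $\|P\varepsilon\|^2\prec k$. With Lemma 3, this proves the first two claims.

Inequality (2.3) also gives $\sum_ic_i\{\varepsilon_i^j-\mathsf E[\varepsilon_i^j|X_i]\}=O_L(n^{-1/2})$. With $y_i\equiv c_i\varepsilon_i^{j-1}$,
$$\sum_ic_i(\hat\varepsilon_i^j-\varepsilon_i^j)=jy^\top(r-P\varepsilon)+O_\prec(k/n+B_k^2),$$
and $y^\top r\prec B_k$.

Let $\tilde y\equiv\mathsf E[y|\mathcal X]$. By (2.3), $\|P(y-\tilde y)\|\prec k^{1/2}/n$, so $(y-\tilde y)^\top P\varepsilon\prec k/n$. Finally, apply (2.3) and Lemma 1(c) with $f(X)=\mathsf E[|\varepsilon|^q|X]^{1/q}$. They bound the conditional $L^q$ norm of $\tilde y^\top P\varepsilon$ by $C_q\|\tilde y\|=O_L(n^{-1/2})$. The last statement follows by rescaling $c_i$. □

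Put $K\equiv MD_\chi M$. We apply Proposition 1 to two arrays. The *data array* is $e=\varepsilon$ under $\mathsf P(\cdot|\mathcal X)$, with
$$a=w/s_n,\qquad\rho\equiv s_n^{-2}\sum_iK_{ii}\sigma_i^2,\qquad A=K/(\rho s_n^2).$$
Its coefficients $\kappa$ and $\lambda$ are those of Section 1.4. The *bootstrap array* is $e=\varepsilon^*$ under $\mathsf P^*$, with $\hat\varepsilon_i^2$ and $s_*$ in place of $\sigma_i^2$ and $s_n$. Its quantities carry stars; in particular, $\kappa_*=\omega_3\hat\kappa$.

**Proposition 2.** *The bounds in (E1) and (E2) hold for both arrays, in the sense of Definition 1(a). With $p_n\equiv k/n+\chi h^{-1/2}$, we also have:*

*(a) $\rho-1\prec k/n+\chi/h$, and $\rho_*-\rho\prec p_n(n^{-1/2}+k/n+B_k)$;*

*(b) $\tau-\kappa$ and $\tau_*-\kappa_*$ are $\prec n^{-1/2}p_n$;*

*(c) $\hat\kappa-\kappa=O_L(n^{-1})+O_\prec(n^{-1/2}(k/n+B_k))$;*

*(d) $\lambda_*-\omega_4\lambda$, $\ \kappa_*^2-\omega_3^2\kappa^2$ and $\theta_*-\theta$ are $\prec n^{-1-\nu}$.*

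*Proof.* Lemma 5 with $c_i=w_i^2/s_n^2$ gives
$$s_*^2/s_n^2-1=O_L(n^{-1/2})+O_\prec(k/n+B_k)\prec n^{-\nu}.\tag{2.7}$$

For any diagonal matrix $D$, we have $MDM-D=-PD-MDP$. The $i$-th column of this matrix has norm at most $2\|D\|P_{ii}^{1/2}$, and its $i$-th diagonal entry has modulus at most $3\|D\|P_{ii}$. By Lemma 2,
$$\|D_0\|/s_n^2\prec n^{-1},\qquad(v_i^2-w_i^2)/s_n^2\prec n^{-1}h^{-1/2},\qquad(Mv)_i/s_n\prec(k/n)^{1/2},$$
where the last bound uses $|(Pv)_i|\le P_{ii}^{1/2}\|v\|$. It follows that $\|K\|/s_n^2\prec n^{-1}$, that the rows of $(K-D_0)/s_n^2$ have norm $\prec n^{-1-\nu}$, and that
$$(K_{ii}-w_i^2)/s_n^2\prec p_n/n .$$
Hence $\rho-1$ and $\rho_*-1$ are $\prec p_n=O(n^{-\nu})$. With (2.7), this gives (E1), (E2) and (b).

The same estimates give
$$\rho-1=\chi s_n^{-2}\sum_i(v_i^2-w_i^2)\sigma_i^2+O_\prec(k/n).$$
The sum equals $-n^{-2}\sum_i\sigma_i^2-2n^{-1}\sum_iv_i\sigma_i^2$, which is $\prec n^{-1}$ by Lemma 2. This proves the first part of (a).

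Next, $c_i\equiv(K_{ii}-\rho w_i^2)/(p_ns_n^2)$ satisfies $c_i\prec n^{-1}$ and $\sum_ic_i\sigma_i^2=0$. Since
$$\rho_*-\rho=p_n(s_n/s_*)^2\sum_ic_i\hat\varepsilon_i^2,$$
Lemma 5 proves the second part.

Part (c) and the first two claims of (d) follow from (2.7) and Lemma 5, with $c_i=n^{1/2}w_i^3/s_n^3$ and $c_i=nw_i^4/s_n^4$.

For the last claim, let $K^\circ$ be the off-diagonal part of $K/s_n^2$. Put $y_i\equiv w_i\sigma_i^2/s_n$ and $y_{*i}\equiv w_i\hat\varepsilon_i^2/s_n$. Then
$$\theta=\rho^{-1}y^\top K^\circ y,\qquad\theta_*=\rho_*^{-1}(s_n/s_*)^4y_*^\top K^\circ y_* .$$
Split $y_*-y=y'+y''$, where $y_i'\equiv w_i(\varepsilon_i^2-\sigma_i^2)/s_n$. Since $\|K^\circ\|_{HS}\prec n^{-1/2-\nu}$, inequality (2.3) gives $\|K^\circ y'\|\prec n^{-1-\nu}$. Lemma 5 gives $\|y''\|\prec n^{-\nu}$. As $\|K^\circ\|\prec n^{-1}$ and $\|y\|+\|y_*\|\prec1$, the claim follows. □

### 2.5 Effects of the new regressor

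Throughout this subsection, $z_i\equiv nh^{-1/2}w_i$. By Lemma 2, $z_i\prec1$.

**Proposition 3.** *Condition (E3) holds w.o.p. for both arrays.*

*Proof.* In either array, the conditional law of $e_i$ does not depend on $X_0$. Let $\varsigma_i^2$ be its variance, that is, $\sigma_i^2$ or $\hat\varepsilon_i^2$, and write $H\equiv H_h$. We have
$$\varsigma_i^2\prec1,\qquad H_{ii}\prec h/n,\qquad\sum_iH_{ii}\varsigma_i^2\succ h .$$
The last bound follows from $\sigma_i^2\succ1$ and, for the bootstrap array, from Lemma 5 with $c_i=H_{ii}/h$.

*Step 1: choice of $J$.* We choose $\lfloor n^{\nu/2}\rfloor$ indices successively, without reference to $X_0$. Suppose that $j$ indices have been chosen, and let $\Pi$ project onto the span of the corresponding columns of $H$. Column $i$ has squared distance $H_{ii}-\Pi_{ii}$ from this span. Since $h\ge n^{2\nu}$,
$$\sum_i\varsigma_i^2(H_{ii}-\Pi_{ii})\ge\sum_i\varsigma_i^2H_{ii}-j\max_i\varsigma_i^2\succ h .$$
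Choose the index with the largest summand. By the upper bounds above, it satisfies both $\varsigma_i\succ1$ and $H_{ii}-\Pi_{ii}\succ h/n$.

A Gram determinant is a product of successive squared distances. Hence, for fixed $p$, every $p\times p$ principal minor of $(n/h)H$ with indices in $J$ is $\succ1$. By Lemma 1(b) and (2.4), the covariance matrix of $(z_i)_i$ given the data is at least $\frac25(n/h)H$. Condition (M2) now shows that any $p$ of the variables $(z_i)_{i\in J}$ have a joint conditional density $\prec1$.

*Step 2: one coordinate.* Put $\ell\equiv n^{\nu/200}$. For $i\in J$, $|x|\le\ell$, $n^{-1}\le|t|\le n^2$ and $|u|\le n^{-1/5}$, define
$$\mathsf F_i(x;t,u)\equiv1-|\mathsf Ee^{\mathrm it(xe_i+ux^2e_i^2)}|^2=\mathsf E[1-\cos\Theta(x)],$$
$$\Theta(x)\equiv t(e_i-e_i')\{x+ux^2(e_i+e_i')\}.$$
Here $e_i'$ is an independent copy of $e_i$, and the expectation is over $e_i,e_i'$ only. Since $\varsigma_i\succ1$, the Paley–Zygmund and Markov inequalities show that the event
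$$\mathcal E_i\equiv\{|e_i-e_i'|\ge\ell^{-1},\ |e_i|+|e_i'|\le\ell\}$$
has probability at least $\ell^{-1}$.

On $\mathcal E_i$, the function $\Theta$ is monotone on $[-\ell,\ell]$, and $|\Theta'|$ lies between $\frac12$ and $\frac32$ times $|t(e_i-e_i')|$. Put $\epsilon\equiv n^{-\nu/16}\min(1,|t|)$. The set of $x\in[-\ell,\ell]$ for which $\Theta(x)$ is within $\epsilon$ of $2\pi\mathbb Z$ then has Lebesgue measure at most
$$C\epsilon\{\ell+|t(e_i-e_i')|^{-1}\}\le Cn^{-\nu/20}.$$
By Fubini's theorem and Markov's inequality, there is a set $\mathcal B_i(t,u)$ of measure at most $2Cn^{-\nu/20}$ outside which this closeness has probability at most $1/2$ given $\mathcal E_i$. Therefore
$$\mathsf F_i(x;t,u)\ge\epsilon^2/(5\ell)\qquad\text{for }x\in[-\ell,\ell]\setminus\mathcal B_i(t,u).$$

*Step 3: all frequencies.* Let $\mathcal N$ count the $i\in J$ with $z_i\in\mathcal B_i(t,u)$. Apply Markov's inequality to $\binom{\mathcal N}{p}$, given the data. By Step 1, the conditional probability that $\mathcal N\ge|J|/2$ is $\prec n^{-p\nu/20}$, for every fixed $p$.

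We may therefore take a union bound over a grid of mesh $n^{-10}$ in $(t,u)$. W.o.p. all $|z_i|\le\ell$, and each $\mathsf F_i(z_i;\cdot,\cdot)$ is then $n^3$-Lipschitz. Hence, w.o.p. and for all admissible $(t,u)$ simultaneously,
$$\sum_{i\in J}\mathsf F_i(z_i;t,u)\ge n^{\nu/3}\min(1,t^2).$$

Finally, $x_i=\varrho z_ie_i$, where $\varrho$ is $h^{1/2}/(ns_n)$ or $h^{1/2}/(ns_*)$. In both cases $\varrho\prec n^{-1/2}$ and $\varrho\succ n^{-1/2}$. Substituting $(t\varrho,u\varrho)$ for $(t,u)$ gives (E3). The dependence of $\varrho$ on $X_0$ is harmless because the bound is simultaneous. □

**Proposition 4.** *Under (I), $\ n^{1/2}\kappa\prec(h/n)^{1/2}+h^{-1/4}$. In particular, $\kappa\prec n^{-1/2-\eta/4}$.*

*Proof.* Put $m_i\equiv\mathsf E[\varepsilon_i^3|X_i]$. By Lemma 2, it suffices to bound $n^{-1}\sum_im_iz_i^3$. Let $z_i'\equiv h^{-1/2}\langle\hat\Gamma_h^{-1}(X_i-\bar X),X_0\rangle$. Then $z_i'\prec1$, and
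$$n^{-1}\sum_i(z_i-z_i')^2=h^{-1}(1+\langle\hat\Gamma_h^{-1}\bar X,\bar X\rangle)\prec h^{-1}.$$
So we may replace $z_i$ by $z_i'$ at a cost $\prec h^{-1/2}$.

Use Lemma 1 with $m=h$. The operator $S\equiv\Gamma^{1/2}\hat\Gamma_h^{-1}\Gamma_{(h)}^{1/2}$ has norm at most 4 and rank at most $h$. Define
$$\vartheta_i\equiv h^{-1/2}S(\xi_i-\bar\xi),\qquad\mathsf T\equiv n^{-1}\sum_im_i\vartheta_i^{\otimes3}.$$
In the basis $(\phi_j)$, and with $\zeta,Z_j$ denoting the variables of $X_0$,
$$n^{-1}\sum_im_iz_i'^3=\zeta^3\sum_{a,b,c}\mathsf T_{abc}Z_aZ_bZ_c .$$

By (M1), $\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle$ is $\prec h^{1/2}$ for $i\ne j$ and $\prec h$ for $i=j$. Therefore
$$\|\mathsf T\|_{HS}^2\le4^6h^{-3}n^{-2}\sum_{i,j}m_im_j\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle^3\prec n^{-1}+h^{-3/2}.$$
The vector with coordinates $\sum_a\mathsf T_{aab}$ equals $h^{-1/2}\Gamma^{1/2}u_c$, with $c_i=m_i\|\vartheta_i\|^2\prec1$. By Lemma 1(b) and (2.4), its norm is $\prec h^{-1/2}$. If $\Pi$ projects onto the range of $S$, then
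$$\sum_a|\mathsf T_{aaa}|\le\sum_a\|\Pi\phi_a\|\Big(\sum_b\mathsf T_{baa}^2\Big)^{1/2}\le h^{1/2}\|\mathsf T\|_{HS}.$$

The cubic form equals
$$\sum_{a,b,c\text{ distinct}}\mathsf T_{abc}Z_aZ_bZ_c+3\sum_{a\ne b}\mathsf T_{aab}(Z_a^2-1)Z_b+3\sum_{a,b}\mathsf T_{aab}Z_b+\sum_a\mathsf T_{aaa}(Z_a^3-3Z_a).$$
Given the data, apply (2.3) to the first three sums and the triangle inequality to the last. The total is $\prec h^{1/2}(n^{-1}+h^{-3/2})^{1/2}+h^{-1/2}$, as required. □

### 2.6 WB accuracy

*Proof of Theorem 1.* The hypotheses of Proposition 1 form a countable list of inequalities. By Propositions 2 and 3, each holds w.o.p. for both arrays. A diagonal argument yields events $\Omega_n$, holding w.o.p., such that each inequality holds throughout $\Omega_n$ for large $n$. Proposition 1 applies along every sequence of outcomes in $\Omega_n$, so its conclusion holds uniformly on $\Omega_n$.

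To bound the remainder in (1.1) by $n^\delta R_n$, we may assume that $R_n\le n^{-\delta/2}$, since the bound is otherwise trivial. Then $d_n\le n^{-\delta/4}$.

By (2.1),
$$\frac{\hat S^2}{\rho s_n^2}=Q+\frac{2r^\top D_\chi M\varepsilon+r^\top D_\chi r}{\rho s_n^2}.$$
Since $\|D_\chi\|/s_n^2\prec n^{-1}$, Lemma 3 and (2.3) bound the last fraction by $O_\prec(n^{-1/2}d_n+d_n^2)$. As $Q-1\prec n^{-1/2}$ and $\mathfrak b\prec d_n$, it follows that
$$\rho^{1/2}T=L/\sqrt Q+\mathfrak b+O_\prec(R_n).$$
The same argument applies to (2.2), with no bias term. Since $G'$ and $G_*'$ are bounded, we obtain, uniformly in $y$,
$$F(y)=G(\rho^{1/2}y-\mathfrak b)+O_\prec(R_n),\qquad F^*(y)=G_*(\rho_*^{1/2}y)+O_\prec(R_n).\tag{2.8}$$

The coefficients of $G-\Phi$ and $G_*-\Phi$ are $\prec n^{-1/2}$. Taylor expansion and Proposition 2(a) therefore give
$$F(y)=\Phi(\rho^{1/2}y)-\mathfrak b\varphi(y)+(G-\Phi)(y)+O_\prec(R_n),$$
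$$F^*(y)=\Phi(\rho^{1/2}y)+(G_*-\Phi)(y)+O_\prec(R_n).$$
Subtracting and using Proposition 2(b) and (d) yields (1.1).

Part (a) follows from (1.1), Proposition 2(c), Lemma 3 and $\Delta_n\le1$.

For (b), the first term on the right of (1.1) is even in $y$, while $\Psi$ is odd. Comparing $y=1$ with $y=-1$ gives $\Delta_n\ge|\Psi(1)|-O_\prec(R_n)$. The polynomial $y^5+2y^3-3y$ vanishes at 1, so
$$|\Psi(1)|=(\omega_4-1)\lambda\varphi(1)/6\ge(\omega_4-1)\varphi(1)/(6n).$$
The final assertion follows because $\omega_4\ge1+\omega_3^2$. □

*Proof of Theorem 2.* As before, we may assume that $R_n$ is polynomially small. Let $\bar F$ and $\bar F^*$ be the conditional distribution functions of $|T|$ and $|T^*|$. By (2.8), their jumps are $\prec R_n$, and
$$\hat c-z\prec n^{-1/2}+p_n+R_n .$$
The even terms of (1.1) cancel in $\bar F^*-\bar F$, which therefore equals $2\Psi+O_\prec(R_n)$ on $[0,\infty)$. Since $\sup|\Psi'|\prec n^{-1}$,
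$$\bar F(\hat c)=\pi_n+O_\prec(R_n),\qquad\pi_n\equiv\pi-2\Psi(z).$$
Hence, for each $\delta>0$, w.o.p.
$$\{\bar F(|T|)<\pi_n-n^\delta R_n\}\subset\{|T|\le\hat c\}\subset\{\bar F(|T|)\le\pi_n+n^\delta R_n\}.$$
Here $\pi_n$ is a function of $\mathcal X$. Given $\mathcal X$, the distribution function of $\bar F(|T|)$ differs from the uniform one by at most the largest jump of $\bar F$. This proves (1.2).

Under (U) with $\chi=0$, we have $R_n=O(n^{-1-c})$ and $\Psi(z)=O_L(n^{-1})$. Taking expectations gives $E_n=O(n^{-1})$. Under (I), Proposition 4 gives $\kappa^2\prec n^{-1-\eta/2}$. So, for some $c>0$, w.o.p.
$$\mathsf P(\mu(X_0)\in CI\,|\,\mathcal X)-\pi=-\tfrac16(\omega_4-1)\lambda(z^3-3z)\varphi(z)+O(n^{-1-c}).$$
Under (W), $\omega_4\ge1$, with equality only for Rademacher multipliers. Since $n^{-1}\le\lambda=O_L(n^{-1})$, both (a) and (b) follow on taking expectations. □

*Proof of Corollary 1.* We may assume that $d_n\le1$, in which case $R_n=O(d_n+\chi/h)$. By (2.8) and Proposition 2, both $F$ and $F^*$ are uniformly within $C|\kappa|+O_\prec(d_n+\chi/h)$ of $\Phi$. We have $\kappa\prec n^{-1/2}$ in general, and $\kappa\prec n^{-1/2-\eta/4}$ under (I). Averaging $F$ over $X_1,\dots,X_n$ completes the proof. □
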